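# The Price of Forward Differences in Nonsmooth Black-Box Optimization: $d$, $d^{4/3}$, or $d^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order adaptive momentum method (ZO-AdaMM) estimates gradients by forward differences along random directions. At a kink of a Lipschitz convex function on $\mathbb R^d$, this estimate can have second moment $d^2$. The resulting guarantee is $O(d^2/\epsilon^2)$ iterations, and the known remedies change the estimator. We ask how often the iterates actually visit such kinks, and find that the constraint set decides. Without constraints, descent with the unmodified estimator needs only $O(d/\epsilon^2)$ iterations for a fixed objective, and $\tilde O(d/\epsilon^2)$ for stochastic or oblivious online objectives. On a cube, its worst-case complexity with the best constant step size is $\tilde\Theta(d^{4/3}/\epsilon^2)$. On a box with empty interior, every method that uses only these estimates can need $\Omega(d^2/\epsilon^2)$ iterations, including ZO-AdaMM with any parameters. The upper bounds extend to momentum, up to logarithms.

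## 1 Introduction

Zeroth-order (ZO) methods replace gradients by differences of function values. The simplest choice compares the value at the current point $x$ with the value at $x+\mu u$, where $u$ is a random unit vector. Chen et al. [1] build ZO-AdaMM from this forward difference, momentum, an adaptive learning rate and a projection. In their application to adversarial attacks, the projection is onto the cube of valid images.

For Lipschitz convex objectives on a set of bounded $\ell_\infty$ diameter, they obtain the rate $\tilde O(d^{1.5}/\sqrt T)$. Their proof bounds the largest gradient estimate of the run, and they observe that this bound is attained when the function difference is constant [1, Proposition 3]. That happens for $f(x)=\|x\|$ at $x=0$, where the estimate has norm $d$.

This example concerns a single point, however. A large estimate produces a long step in a random direction, which moves the iterate off the kink. A projection can put it back. This suggests a question: *along the trajectory of a projected ZO method, how large is the forward-difference estimate on average?*

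**Contributions.** We answer this question in three geometries.

- Without constraints, the average second moment is $O(d)$ for a fixed objective, and the same holds on a Euclidean ball (Theorem 1). For unconstrained stochastic objectives it is $\tilde O(d)$ (Theorem 2).
- On a cube it is $\tilde O(d^{4/3})$ (Theorem 3). In the normalization of [1], the rate improves from $d^{1.5}/\sqrt T$ to $d^{7/6}/\sqrt T$. We prove a matching lower bound, up to logarithms, for all constant step sizes and smoothing parameters (Theorem 4).
- On a flat box, the rate of [1] cannot be improved by any method that uses only these estimates (Theorem 6).

The upper bounds concern ZO-AdaMM with its preconditioner held fixed, first without momentum and then with it (Theorem 5).

**Related work.** Nesterov and Spokoiny [2] prove the $O(d^2/\epsilon^2)$ bound for forward differences with Gaussian directions. For smooth objectives and small $\mu$, linear dependence on $d$ is known [2, 3, 4]. Duchi et al. [3] identify the obstacle $f(x)=\|x\|$ and avoid it by adding a second random perturbation. They also prove that $\sqrt{d/T}$ is a minimax lower bound for stochastic two-point feedback on the Euclidean ball. Shamir [5] attains that rate with central differences, using concentration on the sphere, a tool we borrow. Central differences have since been standard in nonsmooth ZO optimization [6, 7], while the bound quoted for forward differences remains $O(d^2/\epsilon^2)$ [8]. We know of no earlier improvement of that bound for the unmodified method.

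Our stochastic analysis reads the trajectory backward, in the spirit of the forward–backward martingale method [9, 10]. It then counts short descriptions of the run, as in entropy compression [11]. Bounding the total projection correction through an inscribed ball is classical for reflected processes [12]. Our treatment of momentum uses the auxiliary sequence from [1] and an energy inequality similar to that of [13].

## 2 Preliminaries: Forward Differences at a Kink

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\Lambda=\log(2dT)$. The letters $c,C$ denote positive absolute constants whose values may change. The directions $u_t$ are independent and uniform on the unit sphere.

**Assumption A.** The functions $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are convex, $1$-Lipschitz, and independent of the directions.

This covers a fixed objective, i.i.d. samples $f_t=f(\cdot\,;\xi_t)$, and an oblivious adversary. In the upper bounds we condition on the functions. We write $\mathbb E_t$ for expectation given $u_1,\dots,u_{t-1}$. As in [1], queries may leave the constraint set.

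The estimator of [1] is

$$
\hat g_t=d\,q_tu_t,\qquad q_t=\frac{f_t(x_t+\mu u_t)-f_t(x_t)}{\mu}. \tag{1}
$$

Let $f_{t,\mu}(x)$ be the average of $f_t$ over the ball of radius $\mu$ around $x$. We use three standard facts.

- **(F1)** The function $f_{t,\mu}$ is convex, differentiable and $1$-Lipschitz. Moreover $f_t\le f_{t,\mu}\le f_t+\mu$ and $\mathbb E_t\hat g_t=\nabla f_{t,\mu}(x_t)$ [14].
- **(F2)** A $1$-Lipschitz function $F$ on the sphere satisfies $\mathbb P(|F-\mathbb EF|>r)\le2e^{-cdr^2}$. Hence $\operatorname{Var}F\le C/d$ [15].
- **(F3)** If $\|g\|\le1$, then $\mathbb E\exp(d\langle g,u\rangle^2/4)\le\sqrt2$, by comparison with Gaussian moments. Also $\mathbb E|u_i|\ge c/\sqrt d$.

Define the *kink size* $\kappa_t=\mathbb E_tq_t\in[0,1]$. By (F2),

$$
d^2\kappa_t^2\le\mathbb E_t\|\hat g_t\|^2\le d^2\kappa_t^2+Cd. \tag{2}
$$

Central differences remove the term $d^2\kappa_t^2$. Our task is to bound its time average.

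## 3 ZO-AdaMM with a Fixed Preconditioner

Let $\mathcal X$ be closed and convex, with Euclidean projection $\Pi_{\mathcal X}$, and fix $x_1,x^*\in\mathcal X$. Initialize Algorithm 1 of [1] with $m_0=v_0=0$ and $\hat v_0=d^2\mathbf 1$. Since $|\hat g_{t,i}|\le d$, its preconditioner never changes. With constant parameters and a rescaled step size $\alpha$, the algorithm becomes

$$
m_t=\beta m_{t-1}+(1-\beta)\hat g_t,\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-\alpha m_t). \tag{3}
$$

Until Section 5 we take $\beta=0$, which gives projected ZO-SGD. Write

$$
s_t=\alpha dq_t,\qquad y_t=x_t-s_tu_t,\qquad n_t=x_{t+1}-y_t
$$

for the signed step length, the unprojected point and the projection correction. We study

$$
R_T=\frac1T\sum_{t=1}^T\mathbb E[f_t(x_t)-f_t(x^*)],\qquad V_T=\frac1T\sum_{t=1}^T\mathbb E\|\hat g_t\|^2.
$$

For i.i.d. samples, $R_T$ bounds the expected error of the averaged iterate.

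Let $D$ be the diameter of $\mathcal X$, or an upper bound on $\|x_1-x^*\|$ when $\mathcal X=\mathbb R^d$. Expanding $\|x_{t+1}-x^*\|^2\le\|y_t-x^*\|^2$, applying (F1) and summing gives

$$
R_T\le\frac{D^2}{2\alpha T}+\frac\alpha2V_T+\mu. \tag{4}
$$

The pointwise bound $V_T\le d^2$ yields the known rate $Dd/\sqrt T$.

Each of our upper bounds specifies a number $W$ and uses the parameters

$$
\alpha=\frac{D}{\sqrt{WT}},\qquad 0<\mu\le\frac D{\sqrt T},\qquad T\ge CW. \tag{5}
$$

Its conclusion is

$$
V_T\le CW,\qquad R_T\le CD\sqrt{W/T}. \tag{6}
$$

By (4), the second inequality follows from the first.

**Why is the average difficult to bound?** No better bound holds step by step, because a kink may lie at $x_t$. An adaptive adversary can even force $V_T=d^2$ by choosing $f_t(x)=\|x-x_t\|$. Any improvement must use the law of the whole trajectory.

## 4 Convergence Analysis

### 4.1 Importance of the step taken at a kink

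By convexity, a long step away from a kink raises the objective. The next proposition quantifies this; see Appendix A.1 for the proof.

**Proposition 1.** Under Assumption A,

$$
\mathbb E_t\|\hat g_t\|^2\le Cd+\frac{2\mu^2}{\alpha^2}+\frac{2d}{\alpha}\,\mathbb E_t[f_t(y_t)-f_t(x_t)].
$$

For a fixed objective, the last term telescopes up to projection corrections. This gives our first result, proved in Appendix A.2.

**Theorem 1.** Let $f_t=f$ be a fixed convex $1$-Lipschitz function. Then (5) implies (6) in both of the following cases:

1. $\mathcal X=\mathbb R^d$, $x^*$ minimizes $f$, and $W=d$.
2. $\mathcal X$ is bounded and contains a ball of radius $r$, and $W=dD/r$.

Thus forward differences match the rate of central differences on $\mathbb R^d$ and on Euclidean balls, with no logarithmic loss.

### 4.2 Unconstrained stochastic optimization

When $f_t$ varies, nothing telescopes, and we need a different argument. After a step from a kink, the subgradient at $y_t$ is correlated with $-u_t$. Yet $y_t$ can be reconstructed from the final iterate, the *later* directions, and a short list of scalars. A short list cannot reveal much about many independent directions.

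Fix a threshold $\theta>0$ and call a time $t\le T$ *kinked* if $\kappa_t\ge\theta$. A *block* starts at a kinked time and ends just before the next one, or at $T$. Let $K$ count the pairs (coordinate $i$, block) such that $n_{t,i}\ne0$ at some time $t$ in the block.

**Proposition 2.** There is an absolute constant $C_0\ge80$ with the following property. If Assumption A holds, $d\theta^2\ge C_0\Lambda$, $\mu\le\alpha d\theta/2$ and $T\ge d$, then

$$
V_T\le d^2\theta^2+Cd\Lambda\Big(1+\frac{\mathbb EK}{T}\Big).
$$

See Appendix A.3 for the proof. Without constraints $K=0$, and the choice $\theta=\sqrt{C_0\Lambda/d}$ gives the following theorem.

**Theorem 2.** Under Assumption A with $\mathcal X=\mathbb R^d$, (5) implies (6) for $W=d\Lambda$.

### 4.3 Optimization on a cube

Now let $\mathcal X=[0,a]^d$, so that $D=a\sqrt d$. Clipping keeps placing coordinates exactly on the boundary.

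A heuristic predicts the effect. If $k$ coordinates lie on the boundary, a kink there can have $\kappa_t^2\approx k/d$. Each coordinate then moves by about $\alpha\sqrt k$, so $\|n_t\|_1\approx\alpha k^{3/2}$. In the long run these corrections balance the mean step, whose $\ell_1$ norm is at most $\alpha\sqrt d$. This suggests $k\approx d^{1/3}$ and $V_T\approx d^{4/3}$.

We prove both directions. The upper bound is in Appendix A.4.

**Proposition 3.** On the cube, under the hypotheses of Proposition 2,

$$
\mathbb EK\le d+\frac{CT}{\theta}\Big(1+\frac{D}{\alpha T}+\frac{\alpha V_T}{D}\Big).
$$

**Theorem 3.** Under Assumption A with $\mathcal X=[0,a]^d$, (5) implies (6) for $W=d^{4/3}\Lambda^{2/3}$. In particular,

$$
R_T\le C\,\frac{D\,d^{2/3}\Lambda^{1/3}}{\sqrt T}.
$$

The lower bound needs only a deterministic objective. It is proved in Appendix B.1.

**Theorem 4.** There is an absolute constant $C$ such that the following holds. Let $\mathcal X=[0,a]^d$, $x_1=0$, $T\ge d^{4/3}$ and $d\ge\Lambda^C$. For all $\alpha,\mu>0$, there is a fixed convex $1$-Lipschitz function $f$, with minimizer $x^*$ over $\mathcal X$, for which (3) with $\beta=0$ satisfies

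$$
R_T\ge\frac{D\,d^{2/3}}{\Lambda^{C}\sqrt T}.
$$

The function is linear on $\mathcal X$, so the same bound holds for the error of the averaged iterate.

With central differences, the same method attains $O(D\sqrt{d/T})$, by (4) and [5]. The two estimators are therefore polynomially separated on the cube, however small $\mu$ is. The main hard instance is a linear objective plus a penalty on negative coordinates.

## 5 Extended Analysis

**Momentum.** A fixed momentum parameter costs only logarithms. See Appendix A.5 for the proof.

**Theorem 5.** Fix $\beta\in(0,1)$ in (3), and let the constants depend on $\beta$. Under Assumption A, (5) implies (6) with $W=d\Lambda^2$ on $\mathbb R^d$, and with $W=d^{4/3}\Lambda^2$ on the cube.

**General constraint sets.** If $\mathcal X$ has empty interior, every feasible point can lie on a kink. No choice of momentum or preconditioner then helps. See Appendix B.2 for the proof.

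**Theorem 6.** Let $d\ge6$, $m=\lfloor d/2\rfloor$, $\mathcal X=[0,a]^m\times\{0\}^{d-m}$ and $T\ge d^2$. Consider any method that chooses $x_t\in\mathcal X$ and $\mu_t>0$, observes only the pairs $(u_t,q_t)$ from (1), and outputs a point of $\mathcal X$. There is a stochastic problem with i.i.d. convex $1$-Lipschitz samples on which its expected error is at least $cDd/\sqrt T$.

For $a=1$ this is $\Omega(d^{1.5}/\sqrt T)$. Over general convex sets and Lipschitz convex samples, the convex rate of [1] is therefore tight up to logarithms.

**Comparison with other ZO methods.** Table 1 lists the iterations needed for error $\epsilon$ when $D=1$.

*Table 1: Complexity for Lipschitz convex objectives.*

| Estimator | Setting | Iterations | Source |
|---|---|---|---|
| Forward | Any convex set | $\tilde O(d^2/\epsilon^2)$ | [1, 2] |
| Two perturbations | Any convex set | $\tilde O(d/\epsilon^2)$ | [3] |
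| Central | Any convex set | $O(d/\epsilon^2)$ | [5] |
| Forward | $\mathbb R^d$ or ball, fixed objective | $O(d/\epsilon^2)$ | Theorem 1 |
| Forward | $\mathbb R^d$, stochastic | $\tilde O(d/\epsilon^2)$ | Theorem 2 |
| Forward | Cube, constant-step projected ZO-SGD | $\tilde\Theta(d^{4/3}/\epsilon^2)$ | Theorems 3, 4 |
| Forward | Flat box, any update rule | $\Omega(d^2/\epsilon^2)$ | Theorem 6 |

## 6 Conclusion

The size of the forward-difference estimate at its worst point does not determine the convergence rate. Unconstrained descent leaves kinks quickly enough to achieve nearly linear dimension dependence. Projection returns the iterates to them, raising the dependence to $d^{4/3}$ on a cube and to $d^2$ in the worst case. We leave open whether the upper bounds hold with a changing preconditioner, and whether Theorem 4 extends to momentum and varying step sizes.

## Appendix A: Proofs of the Upper Bounds

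Let $g_t(x)$ be the subgradient of $f_t$ at $x$ of least norm, and put

$$
q_t^-=\frac{f_t(x_t-\mu u_t)-f_t(x_t)}{\mu}.
$$

Both $q_t$ and $q_t^-$ are $1$-Lipschitz in $u_t$ and have conditional mean $\kappa_t$.

### A.1 Proof of Proposition 1

Drop the index $t$, and let $p=\langle g(x),u\rangle$ and $\vartheta=\mu/(\alpha d)$.

If $q\ge\vartheta$, then $s\ge\mu$. Convexity along the ray from $x$ in direction $-u$ gives

$$
f(y)-f(x)\ge sq^-=\alpha d\,qq^-\ge\tfrac{\alpha d}{2}\big(q^2-(q-q^-)^2\big).
$$

Otherwise $p\le q<\vartheta$, so $q^2\le p^2+\vartheta^2$. The subgradient inequality gives

$$
f(y)-f(x)\ge-\alpha d\,qp\ge\tfrac{\alpha d}{2}\big(q^2-3p^2-2\vartheta^2\big).
$$

In both cases,

$$
q^2\le(q-q^-)^2+3p^2+2\vartheta^2+\tfrac{2}{\alpha d}\big(f(y)-f(x)\big).
$$

We have $\mathbb E_tp^2\le1/d$, and $\mathbb E_t(q-q^-)^2\le C/d$ by (F2). Take expectations and multiply by $d^2$. ∎

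### A.2 Proof of Theorem 1

Under (5) we have $\mu^2/\alpha^2\le W$. Also $f(y_t)\le f(x_{t+1})+\|n_t\|$. Proposition 1 therefore gives

$$
V_T\le CW+\frac{2d}{\alpha T}\,\mathbb E\Big[f(x_{T+1})-f(x_1)+\sum_t\|n_t\|\Big]. \tag{7}
$$

*Case 1.* Here $n_t=0$. By (F1),

$$
\mathbb E\|x_{T+1}-x^*\|^2\le D^2+2\alpha\mu T+\alpha^2TV_T\le D^2(3+V_T/d).
$$

Since $f(x_{T+1})-f(x_1)\le\|x_{T+1}-x^*\|$ and $T\ge d$, (7) yields $V_T/d\le C+2\sqrt{3+V_T/d}$. Hence $V_T\le Cd$.

*Case 2.* Let $z$ be the center of the ball. When $n_t\neq0$, apply the optimality condition of the projection at the feasible point $z-rn_t/\|n_t\|$. It gives $\langle-n_t,x_{t+1}-z\rangle\ge r\|n_t\|$, so

$$
\|x_{t+1}-z\|^2+2r\|n_t\|\le\|y_t-z\|^2.
$$

Expanding the right side and summing,

$$
2r\sum_t\mathbb E\|n_t\|\le D^2+2\alpha DT+\alpha^2TV_T.
$$

Insert this and $f(x_{T+1})-f(x_1)\le D$ into (7). The result is $V_T\le CW+\sqrt{W/T}\,V_T$, which proves the claim for $T\ge4W$. ∎

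### A.3 Proof of Proposition 2

**Step 1: a step from a kink reveals its direction.** Let $\mathcal E$ be the event that $|q_t-\kappa_t|\le\theta/2$ and $|q_t^--\kappa_t|\le\theta/2$ for all $t\le T$. By (F2), $\mathbb P(\mathcal E^c)\le1/d$ if $C_0$ is large.

Put $\rho=\alpha d\theta/2\ge\mu$. On $\mathcal E$, a kinked time has $s_t\ge\rho$ and $q_t^-\ge\kappa_t/2$. The function $r\mapsto f_t(x_t-ru_t)$ is convex, so its slope on $[s_t-\rho,s_t]$ is at least its slope on $[0,\mu]$. Thus

$$
f_t(y_t)-f_t(y_t+\rho u_t)\ge\rho\kappa_t/2.
$$

Suppose $\|\tilde y-y_t\|\le5\alpha$. Since $5\alpha\le\rho\theta/8$, Lipschitz continuity gives $f_t(\tilde y)-f_t(\tilde y+\rho u_t)\ge\rho\kappa_t/4$. By the subgradient inequality,

$$
-\langle g_t(\tilde y),u_t\rangle\ge\kappa_t/4. \tag{8}
$$

**Step 2: a short description of the run.** For kinked $t$, let $\bar n_t$ be the sum of $n_j$ over the block starting at $t$. For all other $t$, let $\bar n_t=0$. The array $\bar n$ has at most $K$ nonzero entries. For every kinked $t$,

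$$
y_t=x_{T+1}+\sum_{t<j\le T}s_ju_j-\sum_{t\le j\le T}\bar n_j. \tag{9}
$$

The entries of $x_{T+1}-x_1$, of $(s_j)_j$ and of $\bar n$ have magnitude at most $\alpha dT$. Round them toward zero to multiples of $\alpha/(T\sqrt d)$.

Call any triple of arrays on this bounded grid a *description* $\omega$, and let $k(\omega)$ count the nonzero entries of its third array. There are at most $\exp(C_1\Lambda(d+T+k))$ descriptions with $k(\omega)=k$, for an absolute constant $C_1$.

For any $\omega$ and any $t$, define $\tilde y_t^\omega$ by substituting $\omega$ into (9). If $\omega$ is the description of the actual run, then $k(\omega)\le K$, and $\|\tilde y_t^\omega-y_t\|\le3\alpha$ at all kinked times.

**Step 3: a fixed description reveals little.** For a fixed $\omega$, the point $\tilde y_t^\omega$ depends only on $u_{t+1},\dots,u_T$. Let

$$
S_\omega=\frac d4\sum_{t=1}^T\langle g_t(\tilde y_t^\omega),u_t\rangle^2.
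$$

Integrate out $u_1$, then $u_2$, and so on. By (F3), $\mathbb Ee^{S_\omega}\le2^{T/2}$. Jensen's inequality now gives

$$
\mathbb E\max_\omega\big\{S_\omega-(C_1+1)\Lambda(d+T+k(\omega))\big\}\le\log\sum_{k\ge0}2^{T/2}e^{-\Lambda(d+T+k)}\le0.
$$

Evaluate the expression inside the maximum at the description of the actual run, and use (8):

$$
\frac d{64}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\text{ kinked}}\kappa_t^2\Big]\le C\Lambda(d+T+\mathbb EK).
$$

All other times have $\kappa_t<\theta$, and $\mathcal E^c$ contributes at most $T/d$ to $\sum_t\mathbb E\kappa_t^2$. Inequality (2) completes the proof. ∎

### A.4 Proofs of Proposition 3 and Theorem 3

**Total correction.** Let $z$ be the center of the cube. Clipping gives $\|x_{t+1}-z\|^2+a\|n_t\|_1\le\|y_t-z\|^2$. Expanding and summing as before,

$$
\sum_t\mathbb E\|n_t\|_1\le\alpha\sqrt d\,T\Big(1+\frac{D}{\alpha T}+\frac{\alpha V_T}{D}\Big). \tag{10}
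$$

**A step from a kink spreads every coordinate.** Whether $t$ is kinked is determined before $u_t$ is drawn. At a kinked time, for any real $b$ determined by the past,

$$
\mathbb E_t|b-s_tu_{t,i}|\ge\mathbb E_t\big[(s_tu_{t,i}-b)\operatorname{sign}u_{t,i}\big]=\alpha d\,\mathbb E_t\big[q_t|u_{t,i}|\big]\ge c\alpha\sqrt d\,\theta. \tag{11}
$$

The last step uses $\mathbb E_t[q_t|u_{t,i}|]\ge c\kappa_t/\sqrt d-C/d$, which follows from (F2), (F3) and Cauchy–Schwarz. It also uses that $C_0$ is large.

**Counting clipped coordinates.** Fix $i$ and $\tau$. Consider the event that $\tau$ lies in a block and is the first time in that block with $n_{\tau,i}\ne0$. This event is determined by $u_1,\dots,u_\tau$. Let $\tau'$ be the next kinked time after $\tau$, or $T$ if there is none, and set

$$
Y=-\sum_{j=\tau+1}^{\tau'}s_ju_{j,i}.
$$

Write $Y_\pm=\max\{\pm Y,0\}$. If $x_{\tau+1,i}=0$, feasibility of $x_{\tau'+1}$ gives $Y_-\le\sum_{j=\tau+1}^{\tau'}|n_{j,i}|$. If $x_{\tau+1,i}=a$, the same bound holds for $Y_+$.

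Now use $|Y|=2Y_-+Y=2Y_+-Y$. Optional stopping and (F1) give

$$
\mathbb E_{\tau+1}|Y|\le\mathbb E_{\tau+1}\sum_{j=\tau+1}^{\tau'}\big(2|n_{j,i}|+\alpha|\partial_if_{j,\mu}(x_j)|\big).
$$

By (11), the left side is at least $c\alpha\sqrt d\,\theta$ times the conditional probability that a kinked time follows $\tau$.

For each $i$, the intervals $(\tau,\tau']$ arising in this way are disjoint. At most $d$ of the $K$ counted pairs belong to the last block. Summing over $i$ and $\tau$ therefore gives

$$
c\alpha\sqrt d\,\theta\,(\mathbb EK-d)\le2\sum_t\mathbb E\|n_t\|_1+\alpha\sqrt d\,T. \tag{12}
$$

Together with (10), this proves Proposition 3.

**Proof of Theorem 3.** Take $\theta=(C_0\Lambda/d)^{1/3}$. If $\theta>1$, then $V_T\le d^2\le CW$. Otherwise the hypotheses of Propositions 2 and 3 hold, and they give

$$
V_T\le CW\Big(1+\frac D{\alpha T}+\frac{\alpha V_T}{D}\Big)\le CW+C\sqrt{W/T}\,V_T.
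$$

When $T/W$ exceeds a large constant, the last term is absorbed into the left side. ∎

### A.5 Proof of Theorem 5

Continue (3) beyond $T$ with $f_t=0$. Keep $y_t=x_t-s_tu_t$, but now let $n_t=x_{t+1}-x_t+\alpha m_t$. Choose an integer $J=O(\Lambda)$ with $d\beta^J/(1-\beta)\le1$. Three parts of the argument change.

**Energy inequality.** Let $\bar x_j=(1-\beta)\sum_{t\ge j}\beta^{t-j}x_t$. For every $x$,

$$
\sum_{t\ge1}\langle m_t,x_t-x\rangle=\sum_{j\le T}\langle\hat g_j,\bar x_j-x\rangle,\qquad\|\bar x_j-x_j\|\le\alpha\sum_{t\ge j}\beta^{t-j+1}\|m_t\|.
$$

Young's convolution inequality gives

$$
\sum_t\|m_t\|^2\le\sum_j\|\hat g_j\|^2,\qquad\sum_j\|\hat g_j\|\,\|\bar x_j-x_j\|\le\frac{\alpha\beta}{1-\beta}\sum_j\|\hat g_j\|^2.
$$

Expand $\|x_t-\alpha m_t-x\|^2$ and sum over $t\ge1$, taking $x=x^*$ or the center of the cube. This proves (4) and (10) with $V_T$ multiplied by $(1+\beta)/(1-\beta)$. The sum in (10) now runs over all $t\ge1$.

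**Reconstruction.** Put $P_t=\sum_{j<t}\beta^{t-j}s_ju_j$ and $z_t=x_t-P_t$. Then

$$
z_{t+1}=z_t-s_tu_t+n_t.
$$

So (9) holds with $z_{T+1}$ in place of $x_{T+1}$ and an additional term $P_t$. Encode $z_{T+1}-x_1$, whose norm is at most $2\alpha dT$, and keep only the terms of $P_t$ with $j>t-J$. The reconstruction error at kinked times is at most $5\alpha$, so (8) still applies.

For a fixed description, $\tilde y_t^\omega$ now depends only on the $u_j$ with $j>t-J$ and $j\ne t$. Step 3 of A.3 therefore applies separately to each residue class of $t$ modulo $J$. Summing over the classes,

$$
V_T\le d^2\theta^2+Cd\Lambda^2(1+\mathbb EK/T).
$$

**Counting.** After coordinate $i$ is clipped at $0$ at time $\tau$, we have $m_{\tau,i}>0$ and hence $z_{\tau+1,i}\le0$. The upper face is symmetric. The bounds on $Y_\pm$ in A.4 therefore gain the term $\operatorname{dist}(z_{\tau'+1,i},[0,a])$. The right side of (12) gains $2\sum_{t\le T+1}\mathbb E\operatorname{dist}_1(z_t,\mathcal X)$, where $\operatorname{dist}_1$ is $\ell_1$ distance.

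To bound this term, write

$$
x_{t+J}=z_t+\beta^JP_t+\sum_{j=t}^{t+J-1}\big(n_j-(1-\beta^{t+J-j})s_ju_j\big).
$$

Since $\mathbb E_tx_{t+J}\in\mathcal X$, we obtain

$$
\operatorname{dist}_1(z_t,\mathcal X)\le\sum_{j=t}^{t+J-1}\mathbb E_t\|n_j\|_1+(J+1)\alpha\sqrt d.
$$

Proposition 3 thus holds with an additional factor $O(\Lambda)$.

Take $\theta=(C_0\Lambda^2/d)^{1/2}$ on $\mathbb R^d$ and $\theta=(C_0\Lambda^3/d)^{1/3}$ on the cube, and conclude as before. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

Let $\mathbf e=\mathbf 1/\sqrt d$.

**Small step sizes.** Suppose $\alpha\le D/(d^{2/3}\sqrt T)$. Take $f(x)=-\gamma\langle\mathbf e,x\rangle$ with $\gamma=\min\{1,D/(4\alpha T)\}$. Then

$$
\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2+2\alpha\gamma\,\mathbb E\|x_t\|+\alpha^2\gamma^2d.
$$

Induction gives $(\mathbb E\|x_{t+1}\|^2)^{1/2}\le\alpha\gamma(t+\sqrt{td})\le D/2$ for $t\le T$. The minimum of $f$ on the cube is $-\gamma D$, so $R_T\ge\gamma D/2\ge Dd^{2/3}/(8\sqrt T)$.

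**The instance for large step sizes.** Let $A$ be a large absolute constant and put $k=\lfloor d^{1/3}\Lambda^{-A}\rfloor$. By choosing the exponent in $d\ge\Lambda^C$ large, we may assume that $k\ge\Lambda^A$ and that $\Lambda$ exceeds any fixed constant. Define

$$
f(x)=\langle\mathbf e,x\rangle+h(x),\qquad h(x)=\frac1{\sqrt k}\max_{|S|\le k}\sum_{i\in S}(-x_i).
$$

The function $h$ is convex, $1$-Lipschitz, invariant under permutations, and zero on the cube. Its ball average satisfies $\nabla h_\mu\le0$ coordinatewise and $\|\nabla h_\mu\|_1\le\sqrt k$.

We use two conventions.

- $X\preceq Y$ means $X\le\Lambda^CY$ for an absolute $C$ that does not depend on $A$.
- *With high probability* (w.h.p.) means with failure probability at most $Ce^{-c\Lambda^2}$. For statements about one step, this holds conditionally on the past.

The second property survives union bounds over $(dT)^{O(1)}$ events.

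Our instance is $f/2$, which is $1$-Lipschitz. Since $f$ is positively homogeneous, we may rescale space and run on $f$ with step size $1$. It suffices to prove, for all $a,\mu>0$,

$$
R_T\succeq\min\{D,kd\}. \tag{13}
$$

In the original units, (13) gives $R_T\ge\Lambda^{-C}\min\{D,\alpha d^{4/3}\}$. This is the claim when $\alpha>D/(d^{2/3}\sqrt T)$.

**Step 1: the size of a step.** Write $u_t=Z_t/\|Z_t\|$ with independent standard Gaussian vectors $Z_t$. The unprojected step is $w_t=-\sigma_tZ_t$, where

$$
\sigma_t=\frac d{\|Z_t\|^2}\Big(\langle\mathbf e,Z_t\rangle+h\big(Z_t+\|Z_t\|x_t/\mu\big)\Big),\qquad\mathbb E_tw_t=-\mathbf e-\nabla h_\mu(x_t).
$$

W.h.p. $\|Z_t\|^2\in[d/2,2d]$, $\|Z_t\|_\infty\le\Lambda$ and $|\langle\mathbf e,Z_t\rangle|\le\Lambda$. Since $x_t\ge0$, the $h$ term lies in $[0,\sqrt k\|Z_t\|_\infty]$. Hence w.h.p.

$$
|\sigma_t|\le\bar\sigma:=4\Lambda\sqrt k,\qquad\|w_t\|_\infty\le B:=4\Lambda^2\sqrt k. \tag{14}
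$$

If $x_t$ vanishes on a set $S$ of $k$ coordinates, the $h$ term is at least $k^{-1/2}\sum_{i\in S}(Z_{t,i})_-$. This exceeds $0.3\sqrt k$ w.h.p. Therefore w.h.p.

$$
x_t\text{ has at least }k\text{ zero coordinates}\quad\Longrightarrow\quad\sigma_t\ge\sqrt k/8. \tag{15}
$$

**Step 2: the iterates stay near the corner.** Put $b=4B^2\sqrt d$ and $\Psi_t=\sum_i\cosh(x_{t,i}/b)$. Clipping cannot increase this sum.

Convexity and symmetry give $(x_i-x_j)(\partial_ih_\mu(x)-\partial_jh_\mu(x))\ge0$. By Chebyshev's sum inequality, for $x\ge0$,

$$
\sum_i\sinh(x_i/b)\,\partial_ih_\mu(x)\ge-\frac{\sqrt k}{d}\sum_i\sinh(x_i/b).
$$

Let $G_t=\{\|w_t\|_\infty\le B\}$. Since $\|w_t\|\le2d$, replacing $w_t$ by $w_t\mathbf 1_{G_t}$ changes its mean by $O(de^{-c\Lambda^2})$. Taylor's formula and $\sinh z\ge\cosh z-1$ for $z\ge0$ give

$$
\mathbb E_t[\Psi_{t+1}\mathbf 1_{G_t}]\le\Big(1+\frac{B^2}{b^2}\Big)\Psi_t-\frac{\Psi_t-d}{2b\sqrt d}=\Psi_t-\frac{\Psi_t-2d}{4b\sqrt d}.
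$$

Since $\Psi_1=d$, induction yields $\mathbb E[\Psi_t\mathbf 1_{G_1\cap\dots\cap G_{t-1}}]\le2d$. By Markov's inequality, w.h.p.

$$
\max_{t\le T}\|x_t\|_\infty\le r:=\Lambda^2b\preceq k\sqrt d. \tag{16}
$$

**Step 3: one step against a heat kernel.** We measure the density of coordinates near $0$ by

$$
M(x,v)=\sum_i\phi_v(x_i),\qquad\phi_v(z)=v^{-1/2}e^{-z^2/(2v)}.
$$

Clipping cannot decrease $M$. Put $\underline v=k/\Lambda^3$. Fix $x$ and $v\in[\underline v,4r^2]$ such that $N:=\sqrt v\,M(x,v)\ge1$.

We claim that w.h.p. over a standard Gaussian vector $Z$, simultaneously for all $|\sigma|\le\bar\sigma$ with $v-\sigma^2\ge\underline v$,

$$
\big|M(x-\sigma Z,v-\sigma^2)-M(x,v)+\sigma\langle\nabla_xM(x,v),Z\rangle\big|\preceq\frac{k}{v\sqrt N}\,M(x,v). \tag{17}
$$

First note that $v/(v-\sigma^2)\le1+\bar\sigma^2/\underline v\preceq1$. For fixed $\sigma$, the expression inside the absolute value is a sum of independent terms $Q_i$. They are centered, because $\mathbb E\phi_{v-\sigma^2}(z-\sigma Z_i)=\phi_v(z)$.

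Expand $Q_i$ in Hermite polynomials and use the inequality $\mathrm{He}_j(z)^2\le j!\,e^{z^2/2}$ [16]. This gives

$$
\mathbb EQ_i^2=\sum_{j\ge2}\frac{\sigma^{2j}\phi_v^{(j)}(x_i)^2}{j!}\le\frac{e^{-x_i^2/(2v)}}{v}\sum_{j\ge2}\Big(\frac{\sigma^2}{v}\Big)^j\preceq\frac{k^2}{v^3}\,e^{-x_i^2/(2v)}.
$$

Also $|\phi_v''|\le v^{-3/2}$ and $\partial_v\phi_v=\phi_v''/2$. Taylor's formula therefore gives $|Q_i|\preceq kv^{-3/2}(1+Z_i^2)$.

Truncate at $|Z_i|\le\Lambda$ and apply Bernstein's inequality. We obtain $|\sum_iQ_i|\preceq kv^{-3/2}\sqrt N$ w.h.p., which is (17) for this $\sigma$. On the event $\|Z\|_\infty\le\Lambda$, the sum is Lipschitz in $\sigma$ with constant $d^{O(1)}$. A net of polynomial size makes the bound uniform in $\sigma$.

**Step 4: the density near zero persists.** Set $M_*=d/(8r)$ and $N_*=M_*\sqrt{\underline v}$. Then

$$
N_*\succeq\sqrt{d/k}\ge k\Lambda^{3A/2},
$$

so $N_*\ge21k$ when $A$ is large.

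Fix a time $t_0\le T$ and a positive integer $v^*\le4r^2$. For $t\ge t_0$, let

$$
v_t=v^*-\sum_{t_0\le j<t}\sigma_j^2,\qquad M_t=M(x_t,v_t)\quad\text{when }v_t>0.
$$

Call $t$ *active* if all of the following hold:

- $v_t\ge\underline v$;
- $M_j\ge M_*$ for $t_0\le j\le t$;
- $\sigma_j\ge\sqrt k/8$ for $t_0\le j<t$.

Activity is determined before $Z_t$ is drawn, and the active times form an interval starting at $t_0$. Along this interval $v_t$ decreases by at least $k/64$ per step. A harmonic sum therefore gives, deterministically,

$$
\sum_{t\text{ active}}k/v_t\preceq1. \tag{18}
$$

At an active time, put $\ell_t=\langle\nabla_xM(x_t,v_t),w_t\rangle/M_t$. On $[0,\infty)$ we have $-1/v\le\phi_v'\le0$ and $\phi_v'(z)^2\le v^{-2}e^{-z^2/(2v)}$. Using the formula for $\mathbb E_tw_t$, and then (14), we get

$$
\mathbb E_t\ell_t\ge-\frac{\sqrt k}{v_tM_*}\ge-\frac{k}{v_tN_*},\qquad\ell_t^2\preceq\frac{k}{v_tN_*}\quad\text{w.h.p.} \tag{19}
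$$

If also $v_{t+1}\ge\underline v$, then (17) gives w.h.p.

$$
M_{t+1}\ge M_t(1+\ell_t-\varepsilon_t),\qquad0\le\varepsilon_t\preceq\frac k{v_t\sqrt{N_*}}.
$$

Truncate $\ell_t$ at the predictable bound in (19). This changes its conditional mean by at most $d^{O(1)}e^{-c\Lambda^2}$. By (18) and Azuma's inequality, w.h.p. all partial sums of $\ell_t-\mathbb E_t\ell_t$ over active times have magnitude $\preceq N_*^{-1/2}$.

Since $N_*\ge\Lambda^A$, we have $|\ell_t-\varepsilon_t|\le1/2$ for large $A$. Use $\log(1+z)\ge z-z^2$ on this range and sum with (18) and (19). For every active $t$ with $v_{t+1}\ge\underline v$,

$$
\log(M_{t+1}/M_{t_0})\ge-\Lambda^CN_*^{-1/2}\ge-\log2.
$$

A union bound over $(t_0,v^*)$ and induction on $t$ show that w.h.p., for all $t_0,v^*,t$,

$$
M_{t_0}\ge2M_*,\quad v_t\ge\underline v,\quad\sigma_j\ge\sqrt k/8\ \ (t_0\le j<t)\qquad\Longrightarrow\qquad M_t\ge M_*. \tag{20}
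$$

**Step 5: every iterate has $k$ zero coordinates.** A standard Gaussian exceeds $1$ with probability greater than $0.15$. So w.h.p. the following holds for all $t$: if $20k$ coordinates of $x_t$ lie in $[0,\sqrt k/8]$, then at least $k$ of them have $Z_{t,i}\ge1$.

Work on this event together with (14), (15), (16) and (20). We argue by induction, starting from $x_1=0$. Suppose each of $x_1,\dots,x_t$ has at least $k$ zeros. By (15), $\sigma_j\ge\sqrt k/8$ for all $j\le t$.

Let $t_0$ be the largest index with $\sum_{t_0\le j<t}\sigma_j^2\ge r^2$, or $t_0=1$ if there is none. Choose the integer $v^*$ so that $v_t\in[\underline v,\underline v+1]$. Then

$$
v^*\le r^2+\bar\sigma^2+\underline v+1\le4r^2.
$$

Also $\|x_{t_0}\|_\infty^2\le v^*$, either by (16) or because $x_1=0$. Hence $M_{t_0}\ge de^{-1/2}/(2r)\ge2M_*$, and (20) gives

$$
\sum_ie^{-x_{t,i}^2/(2v_t)}\ge N_*\ge21k.
$$

Coordinates larger than $\sqrt k/8$ contribute at most $de^{-\Lambda^3/256}\le1$ to this sum. So at least $20k$ coordinates lie in $[0,\sqrt k/8]$. At least $k$ of them have $Z_{t,i}\ge1$, and these satisfy $x_{t+1,i}=0$. This closes the induction.

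It follows that w.h.p. $\sigma_t\ge\sqrt k/8$ for all $t\le T$. Consequently, w.h.p. at least $d/8$ coordinates of each $w_t$ are at least $\sqrt k/8$.

**Step 6: large steps force a large error.** Here $x^*=0$, so

$$
R_T=\frac1{T\sqrt d}\sum_t\mathbb E\|x_t\|_1.
$$

If $a\le4B$, Step 5 gives $\|x_{t+1}\|_1\ge\frac d8\min\{a,\sqrt k/8\}\succeq ad$ w.h.p. This proves (13).

Otherwise let $p=\min\{a/2,k\sqrt d\}\ge2B$. Define $\psi$ by

$$
\psi(0)=0,\qquad\psi'(z)=\max\{0,\min\{z,2p-z\}\}.
$$

Then $0\le\psi\le p^2$, and clipping to $[0,a]$ does not change the value of $\psi$.

For $z\ge0$ and $|w|\le B$, consider the remainder $\psi(z+w)-\psi(z)-\psi'(z)w$. It is at least $w_+^2/2$ if $z\le p/2$, and at least $w_+^2/2-B^2$ otherwise. At most $2\|x_t\|_1/p$ coordinates exceed $p/2$. By Step 5, w.h.p.

$$
\sum_i\big(\psi(x_{t+1,i})-\psi(x_{t,i})-\psi'(x_{t,i})w_{t,i}\big)\ge cdk-\frac{2B^2}{p}\|x_t\|_1.
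$$

On the exceptional event, the left side is at least $-\|w_t\|^2/2\ge-2d^2$.

Since $0\le\psi'(z)\le z$ for $z\ge0$ and $\nabla h_\mu\le0$, we have $\mathbb E_t\sum_i\psi'(x_{t,i})w_{t,i}\ge-\|x_t\|_1/\sqrt d$. Taking expectations and summing over $t$,

$$
dp^2\ge cdkT-\Big(\frac1{\sqrt d}+\frac{2B^2}{p}\Big)\sum_t\mathbb E\|x_t\|_1.
$$

The hypothesis $T\ge d^{4/3}$ gives $p^2\le k^2d\le kT\Lambda^{-A}$. The factor in parentheses is $\preceq k/p$. Therefore $\sum_t\mathbb E\|x_t\|_1\succeq dpT$, and $R_T\succeq p\sqrt d$. This proves (13). ∎

### B.2 Proof of Theorem 6

We use Assouad's method. Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$. For $\nu\in\{\pm1\}^m$ and $0<\gamma\le1/2$, let

$$
f_\nu(x;\xi)=\frac\gamma{\sqrt m}\langle\nu,x'\rangle+\xi\|x''\|,
$$

where $\xi$ has density $p(\xi)=4\sin^2(2\pi\xi)$ on $[0,1/2]$. Each sample is convex and $1$-Lipschitz.

At every feasible point, and for every smoothing parameter,

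$$
q_t=\frac\gamma{\sqrt m}\langle\nu,u_t'\rangle+\xi_t\|u_t''\|.
$$

The observations are therefore i.i.d., with a law that does not depend on the method.

Given $u_t$, flipping $\nu_i$ amounts to shifting $\xi_t$ by $2\gamma|u_{t,i}|/(\sqrt m\,\|u_t''\|)$. The function $\sqrt p$ is absolutely continuous on $\mathbb R$ with square-integrable derivative. Hence a shift by $\delta$ has squared Hellinger distance at most $C\delta^2$.

Since $\mathbb E[u_{t,i}^2/\|u_t''\|^2]=1/(d-m-2)$, the laws of all $T$ observations under neighboring sign vectors have squared Hellinger distance at most $CT\gamma^2/d^2$. Choose $\gamma=cd/\sqrt T$ with $c$ small. Their total variation distance is then at most $1/2$.

The error of an output $x\in\mathcal X$ is $\frac\gamma{\sqrt m}\sum_{i\le m}|x_i-x_i^*|$, where $x_i^*\in\{0,a\}$ changes when $\nu_i$ flips. For each pair of sign vectors differing in coordinate $i$, the two expectations of $|x_i-x_i^*|$ sum to at least $a/2$. Averaging over $\nu$ gives expected error at least

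$$
\frac{\gamma a\sqrt m}{4}=\frac{\gamma D}{4}\ge\frac{cDd}{\sqrt T}.
$$

Some $\nu$ attains at least this average. ∎
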